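# A guide tree makes the sequence length requirement of gene tree inference independent of the number of taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single gene often carries too little signal to determine its tree, so practitioners penalize the likelihood by a measure of disagreement with a species tree. Existing theory shows that this can be done consistently, but not that it helps. We determine how much it helps. Suppose that the gene tree on $n$ taxa is within $s\ge 4n$ nearest neighbor interchanges of a guide tree, and that the sequence length $k$ is at most $c\log n$. Without the guide, every method is wrong by order $n$ rearrangements in the worst case. With it, the minimax error is of order $n\min\{1,s/(nk)\}^{1/\theta}$, where $\theta$ equals one below the Kesten–Stigum threshold and grows linearly with the branch lengths above it. Up to a factor $\log k$, the upper bound holds for every reversible model. The rate is exact for symmetric models below the threshold and for the two-state symmetric model on both sides of it. It is attained by penalized maximum likelihood, and the same upper bound holds with the deep coalescence or duplication–loss cost as the penalty. In contrast, the squared Billera–Holmes–Vogtmann distance can give error of order $n$ for every value of the regularization parameter. We also prove consistency, uniformly in the number of species, under the multispecies coalescent.

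## 1. Introduction

The number of taxa in a phylogenetic study can be increased almost at will, but the length of a gene cannot. The theory of tree reconstruction requires the two to grow together. Exact recovery of a tree on $n$ taxa needs at least order $\log n$ sites, and a power of $n$ when branches are long (Mossel, 2003, 2004). A common remedy is to borrow information from the species tree. Methods such as those of Wu et al. (2013) and Scornavacca et al. (2015) balance the fit to the sequences against the cost of reconciling the gene tree with the species tree.

Dinh, Ho, Suchard and Matsen (2018) began the mathematical study of this approach. They penalized the likelihood by the squared geodesic distance to a guide tree in the space of Billera, Holmes and Vogtmann (2001), or BHV space. They proved consistency and a sequence length requirement that is polynomial in $n$, and they proposed studying penalties such as the duplication–loss cost. Polynomial length already suffices without a guide tree, so the statistical value of the guide remained unknown.

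Exact recovery is a poor criterion for this question, since even testing a given tree can require order $\log n$ sites (Steel, Székely and Mossel, 2009). We instead count errors, using the number $\Delta$ of tree bisection and reconnection (TBR) moves between the estimate and the truth. Let $g$ bound the branch lengths, let $g_*=\log\sqrt2$ be the Kesten–Stigum threshold, and put
$$\theta=\max\{1,\;2g/g_*-1\}.$$
Suppose that the true tree is within $s\ge4n$ nearest neighbor interchange (NNI) moves of the guide, and that there are $k\le c\log n$ sites. Our main result is
$$\inf_{\hat x}\ \sup_{x^*}\ \frac{\mathbb E\,\Delta(\hat x,x^*)}{n}\ \asymp\ \min\Big\{1,\frac{s}{nk}\Big\}^{1/\theta}. \tag{1.1}$$
This holds for every guide tree, under symmetric models such as Jukes–Cantor when $g<g_*$, and under the two-state symmetric model for all $g\ne g_*$. Thus the sequence length needed for a given accuracy is proportional to the discordance per taxon, $s/n$, and does not otherwise depend on $n$.

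A penalized likelihood estimator attains (1.1) without knowing $s$. Its guarantee extends to all reversible models, at the cost of at most a factor $\log k$. It also extends to the deep coalescence and duplication–loss penalties, and to a guide that is estimated jointly from about $\log n$ genes. The choice of penalty matters: we exhibit trees on which the BHV penalty fails however it is tuned.

The main tool is an inequality for the Bhattacharyya distance $B$ between the site pattern distributions of two trees:
$$B(x,x')\ge c\,n\,\big(\Delta(x,x')/n\big)^{\theta}.$$
It holds for every reversible model with continuous branch lengths, on both sides of the threshold.

Section 2 sets out the framework. Sections 3 and 4 establish the combinatorial and probabilistic tools. Section 5 proves the upper and lower bounds and treats the BHV penalty. Section 6 sharpens the rate for symmetric models, Section 7 treats the multispecies coalescent, and Section 8 discusses related work.

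## 2. Mathematical framework

### 2.1. Phylogenetic trees

A tree $x=(\tau,q)$ consists of an unrooted binary topology $\tau$ on $n\ge4$ labeled taxa and branch lengths $q_e\ge0$. We write $d_x(u,v)$ for the length of the path between vertices $u$ and $v$, and $\tau|_X$ for the topology induced on a set $X$ of taxa. Fix $0<f<g$, and let $\mathcal T$ be the set of trees with all branch lengths in $[f,g]$.

A *clade* is the rooted subtree on one side of an edge, rooted at the endpoint on that side. A *cherry* is a pair of leaves with a common neighbor. A *common clade* of two trees is a clade of both, with the same taxa and rooted topology but possibly different branch lengths.

A TBR move deletes an edge and reconnects the two components by a new edge. Let $\Delta(x,x')$ be the least number of such moves between the topologies of $x$ and $x'$. An *agreement forest* is a partition of the taxa such that each part induces the same topology in both trees, and the parts span vertex-disjoint subtrees in each tree. Allen and Steel (2001) proved that the least number of parts of an agreement forest is $\Delta+1$. In either tree, such a partition is obtained by deleting $\Delta$ edges.

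A bound on $\Delta$ also controls the recovery of splits. A TBR move is a composition of two prune-and-regraft moves, and each of these destroys only splits along one path. Hence at most $4m\Delta$ splits of $x$ that have a side of size at most $m$ are missing from $x'$.

### 2.2. Phylogenetic likelihood

Let $Q$ be an irreducible rate matrix on $r\ge2$ states, reversible with respect to $\pi$, and let $P(t)=e^{Qt}$. We scale time so that the spectral gap is one. Then
$$|P_{yz}(t)/\pi_z-1|\le e^{-t}/\pi_{\min}. \tag{2.1}$$
Fix a function $\varphi$ with $Q\varphi=-\varphi$, having mean zero and variance one under $\pi$. The model is *symmetric* if all off-diagonal entries of $Q$ are equal.

At each site, the states $(Y_v)$ form the stationary Markov chain on the tree with transition matrices $P(q_e)$. Let $P_x$ be the law of the states at the taxa. We observe $k$ independent sites from a true tree $x^*=(\tau^*,q^*)$, and write $\ell_k(x)$ for the log-likelihood. The Bhattacharyya distance is
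$$B(x,x')=-\log\sum_y\sqrt{P_x(y)P_{x'}(y)}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $Q,f,g$ and may change from line to line. We assume $g\ne g_*$; upper bounds at $g_*$ follow by increasing $g$ slightly. In a tree of $\mathcal T$, a ball of radius $\rho\ge1$ contains at most $e^{C\rho}$ vertices.

### 2.3. Regularization toward a guide tree

Let $\tau^\circ$ be a binary guide topology. We consider three penalties $R(\tau)$.

1. $R_{\rm NNI}$ is the least number of NNI moves from $\tau^\circ$ to $\tau$.
2. $R_{\rm DC}$ is the deep coalescence cost (Maddison, 1997). For rooted $\tau$ and $\tau^\circ$, and a vertex $v$ of $\tau^\circ$, let $j_v$ be the number of maximal descendant subtrees of $\tau$ whose taxa all lie below $v$. The cost is $\sum_v(j_v-1)$.
3. $R_{\rm DL}$ is the number of duplications plus losses in the least-common-ancestor reconciliation of $\tau$ with $\tau^\circ$.

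For the last two, the guide is rooted and the cost is minimized over rootings of $\tau$. The regularized estimator is any
$$\hat x=(\hat\tau,\hat q)\in\operatorname*{argmax}_{(\tau,q)\in\mathcal T}\ \big\{\ell_k(\tau,q)-\lambda R(\tau)\big\},\qquad\lambda\ge12. \tag{2.2}$$

## 3. Properties of the penalties and of tree space

We need only one property of the penalties.

**Lemma 3.1.** *For each of the three penalties and every $s\ge0$, at most $e^{5(n+s)}$ topologies satisfy $R(\tau)\le s$.*

*Proof.* Li, Tromp and Zhang (1996) showed that at most $3^{n-2}2^{4s}$ topologies lie within $s$ NNI moves of a given one. For rooted trees on the same taxa, the deep coalescence cost equals the number of losses minus twice the number of duplications (Zhang, 2011). Hence $R_{\rm DL}\ge R_{\rm DC}$, and it remains to treat $R_{\rm DC}$.

Put $t=2n-2+\lfloor s\rfloor$. The numbers $j_v$ at the non-root vertices are positive integers with sum at most $t$, so they can be chosen in at most $2^t$ ways. Suppose $v$ has children $u,u'$. The $j_v$ subtrees at $v$ arise from the $j_u+j_{u'}$ subtrees at its children by successive joinings, in at most $((j_u+j_{u'})!/j_v!)^2$ ways. Since $j_v=1$ at the root and at the leaves,
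$$\prod_{v\text{ internal}}\frac{(j_u+j_{u'})!}{j_v!}=\prod_{v\text{ internal}}\binom{j_u+j_{u'}}{j_u}\le2^t.$$
There are therefore at most $8^t\le e^{5(n+s)}$ rooted topologies of cost at most $s$. ∎

The *depth* of a directed edge $u\to v$ is the number of edges from $v$ to the nearest leaf on the side of $v$.

**Lemma 3.2.** *A binary tree with $K$ cherries has at most $12\cdot2^{-L}K$ directed edges of depth at least $L$, for every $L\ge3$.*

*Proof.* Root the tree at a leaf. Let $n_j$ count the non-root vertices whose nearest descendant leaf is at least $j$ edges away. In a rooted binary tree, the vertices with two leaf children outnumber those with no leaf child by one, so $n_2\le K$. Considering children gives $n_{j+1}\le n_j/2$. At most $n_L$ downward edges have depth at least $L$. If the upward edge from $u$ has depth at least $L$, then the sibling of $u$ is counted by $n_{L-1}$. The total is at most $n_L+n_{L-1}\le12\cdot2^{-L}K$. ∎

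We next show that trees which are far apart differ locally in many places. Put $\delta=\min\{f,1\}/4$. Distances between clades are measured between their roots.

**Definition 3.1.** A *$\rho$-witness* for $x,x'$ is a pair $\{a,b\}$ of disjoint common clades such that
$$\min\{d_x(a,b),d_{x'}(a,b)\}\le\rho\quad\text{and}\quad|d_x(a,b)-d_{x'}(a,b)|\ge\delta.$$

**Lemma 3.3 (Many witnesses).** *There is a constant $\rho\ge1$ such that any $x,x'\in\mathcal T$ have at least $c\,\Delta(x,x')$ $\rho$-witnesses, no two of which share a taxon.*

*Proof.* Assume $\Delta\ge1$. Repeatedly delete the two leaves of a cherry that is present in both trees, so that their neighbor becomes a leaf. This ends with binary trees $T,T'$ that have at least four leaves and no common cherry. Their leaves are the roots of disjoint common clades of $x,x'$, and their branch lengths lie in $[f,g]$.

Let $\nu,\nu'$ be the graph distances in $T,T'$. Call a pair of leaves *unmatched* if $\min\{\nu,\nu'\}\le3$ and $\nu\ne\nu'$. Let $U$ be the number of unmatched pairs, and let $K,K'$ be the numbers of cherries of $T,T'$. Every cherry is unmatched, so $K+K'\le U$.

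*Step 1: $\Delta\le5U$.* The internal vertices of $T$ form a tree with $K$ leaves and $K-2$ vertices of degree three. Its other vertices form at most $2K-3$ paths, and each of these vertices carries one leaf of $T$. The leaves of $T$ outside cherries thus form at most $2K-3$ sequences in which consecutive leaves have $\nu=3$.

Break these sequences at every unmatched consecutive pair, and remove the leaves that lie in cherries of $T'$. At most $2K-3+U+2K'$ sequences remain. In both trees, the remaining leaves have distinct neighbors, and the neighbors of the leaves of one sequence form a path in the order of that sequence. These sequences, together with at most $2K+2K'$ singletons, are therefore an agreement forest with at most $5U$ parts. Expanding each leaf into its clade gives an agreement forest of $x,x'$.

*Step 2: most unmatched pairs are shallow.* Let $\{a,b\}$ be unmatched. By symmetry, suppose $j=\nu(a,b)<\nu'(a,b)$, so that $j\le3$. Let $w_1,\dots,w_j$ be the first $j$ internal vertices on the path from $a$ to $b$ in $T'$. Call the pair *shallow* if the edges leaving the path at these vertices all have depth less than $L$.

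Each directed edge is examined for a bounded number of pairs, and the bound is absolute. By Lemma 3.2 and $K+K'\le U$, we can fix an absolute constant $L$ such that at least $U/2$ unmatched pairs are shallow.

*Step 3: each shallow pair gives a witness.* Let $c_i$ be a leaf that branches off the path at $w_i$ and is at most $L$ edges from $w_i$. Put $\rho=(L+3)g+1$. Suppose that none of the pairs $\{a,b\}$, $\{a,c_i\}$, $\{b,c_i\}$ is a $\rho$-witness.

Since $d_x(a,b)\le3g$, we have $d_{x'}(a,b)\le3g+1$. All these pairs are then within distance $\rho$ in $x'$, so their distances in the two trees differ by less than $\delta$. The leaf $c_i$ branches off the path from $a$ to $b$ at distance
$$\tfrac12\big(d(a,b)+d(a,c_i)-d(b,c_i)\big)$$
from $a$. This quantity differs by less than $3\delta/2<f/2$ between the trees. In $T'$ its $j$ values are at least $f$ apart, so in $T$ they are distinct. But the path in $T$ has only $j-1$ internal vertices, a contradiction.

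The witness just found contains $a$ or $b$, so each witness arises from boundedly many unmatched pairs. Each leaf of $T$ belongs to at most $C$ of these witnesses. A greedy selection gives $cU\ge c\Delta/5$ disjoint witnesses. ∎

## 4. Properties of the likelihood

We now turn witnesses into statistical tests. The first ingredient is a weighted estimator of the root state, of the kind used by Evans et al. (2000). Define
$$V(m)=\sum_{j=0}^{\lceil\log_2m\rceil}(e^{2g}/2)^j,\qquad\text{so that}\qquad1\le V(m)\le Cm^{(\theta-1)/2}. \tag{4.1}$$

**Lemma 4.1.** *Consider a clade of $x\in\mathcal T$ with root $o$ and at most $m$ taxa. Let $S=\sum_uw_u\varphi(Y_u)$, where the sum is over its taxa.*

1. *We have $\mathbb E[S\mid Y_o]=\kappa\varphi(Y_o)$, where $\kappa=\sum_uw_ue^{-d_x(o,u)}$.*
2. *If $\mathbb ES^2\le1$, then $\mathbb E[e^{cS^2}\mid Y_o]\le C$.*
3. *There are nonnegative weights with $\kappa\ge1/2$ and $\mathbb ES^2\le V(m)$.*

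*Proof.* Part 1 follows from $P(t)\varphi=e^{-t}\varphi$.

For part 2, put $W_v=\sum_{u\text{ below }v}w_ue^{-d_x(v,u)}$. Summing over the edges $v\to v'$ directed away from $o$, we have
$$S=W_o\varphi(Y_o)+\sum_{v\to v'}W_{v'}\big(\varphi(Y_{v'})-e^{-q_{vv'}}\varphi(Y_v)\big).$$
The terms are martingale differences, each bounded by $C$ times its coefficient in absolute value. By orthogonality, $\mathbb ES^2\ge(1-e^{-2f})\sum_vW_v^2$. Azuma's inequality now gives $\mathbb Ee^{cS^2}\le C$. Conditioning on $Y_o$ costs a factor of at most $1/\pi_{\min}$.

For part 3, let $|v|$ be the number of edges from $o$ to $v$, and put $h=\lceil\log_2m\rceil$. Take $w_u=2^{-|u|}e^{d_x(o,u)}$ if $|u|\le h$, and $w_u=0$ otherwise. Since $\sum_u2^{-|u|}=1$, we get $\kappa\ge1-m2^{-h-1}\ge1/2$. Also $\mathbb E\varphi(Y_u)\varphi(Y_{u'})=e^{-d_x(u,u')}$. Grouping the pairs $u,u'$ by their last common ancestor $v$ gives
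$$\mathbb ES^2\le\sum_{|v|\le h}4^{-|v|}e^{2g|v|}\le V(m).\qquad∎$$

The next lemma controls the dependence between distant tests. Call a function of two states *balanced* if its $\pi$-average over either argument is constant. Every function of one state is also called balanced.

**Lemma 4.2 (Decoupling).** *In a tree with arbitrary branch lengths, let $A_1,\dots,A_M$ be sets of one or two vertices. Suppose that vertices from different sets are more than $D$ apart. The sets can be ordered so that, for every $j$ and every balanced $h$,*
$$\big|\mathbb E[h(Y_{A_j})\mid Y_{A_1},\dots,Y_{A_{j-1}}]-\mathbb Eh(Y_{A_j})\big|\le C\|h\|_\infty e^{-D/8}.$$

*Proof.* Root the tree anywhere, and order the sets by increasing distance from the root to their farthest vertex. For $j\ge2$, let $o$ be the farthest vertex of $A_j$. Let $H$ be the union of the paths from the root to the earlier sets. The point of $H$ nearest to $o$ is the common ancestor of $o$ and an earlier vertex, and that earlier vertex is no farther from the root than $o$. Hence $o$ is more than $D/2$ from $H$.

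If $A_j$ has diameter at most $D/4$, the path that it spans is at least $D/4$ from $H$. Condition on all states in $H$, and apply the Markov property and (2.1).

Otherwise, add to $H$ the path from the root to the other vertex of $A_j$. By the same argument, $o$ is more than $D/8$ from the enlarged set. Given the states on that set, the law of $Y_o$ is within $Ce^{-D/8}$ of $\pi$. The conditional mean of $h$ is then within $C\|h\|_\infty e^{-D/8}$ of a constant, and so is its unconditional mean. ∎

**Lemma 4.3 (Combining tests).** *Let $Z_1,\dots,Z_M$ be functions of one site pattern, with $\mathbb E_xZ_j-\mathbb E_{x'}Z_j\ge\gamma_j$ and $0<\gamma_j\le1$. Suppose that under each of the two trees they can be ordered so that, given the earlier ones,*

- *the mean of $Z_j$ is within $\gamma_j/4$ of its unconditional mean, and*
- *the mean of $e^{c|Z_j|}$ is at most $C$.*

*Then $B(x,x')\ge c'\sum_j\gamma_j^2$, where $c'>0$ depends only on $c$ and $C$.*

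*Proof.* Put $t_j=\eta\gamma_j$ for a small constant $\eta$, and let $Z=\sum_jt_jZ_j$. Under either tree, the conditional mean of $e^{\pm t_j(Z_j-\mathbb EZ_j)}$ is at most $\exp(t_j\gamma_j/4+C't_j^2)$. By Cauchy–Schwarz,
$$e^{-B(x,x')}\le\big(\mathbb E_xe^{-Z}\;\mathbb E_{x'}e^{Z}\big)^{1/2}\le\exp\sum_j\big(-t_j\gamma_j/4+C't_j^2\big).$$
It suffices to take $\eta\le1/(8C')$. ∎

**Lemma 4.4.** *Let $\rho\ge1$. Suppose that $x,x'\in\mathcal T$ have $M$ disjoint $\rho$-witnesses whose clades have at most $m$ taxa each. Then*
$$B(x,x')\ge e^{-C\rho}M/V(m)^2.$$

*Proof.* After discarding at most half of the witnesses and possibly exchanging the trees, we may assume that each witness $\{a,b\}$ satisfies
$$d_x(a,b)\le\rho,\qquad d_{x'}(a,b)\ge d_x(a,b)+\delta.$$

Suppose that $a$ has more than one taxon. For each of its two child clades, take the statistic of Lemma 4.1(3), with weights computed in $x$. Call these $S_{a1},S_{a2}$, and rescale each so that the larger of its second moments under $x$ and $x'$ is one. Let $\kappa_{ai},\kappa'_{ai}\in(0,1]$ be the coefficients in Lemma 4.1(1) under the two trees, taken with respect to the root of $a$. If $a$ is a single taxon, put $S_{a1}=S_{a2}=\varphi(Y_a)$, so that all four coefficients equal one. Do the same for $b$.

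We choose a statistic $Z$ and a scale $w$ according to the first case that applies.

(i) One of the four statistics $S$ has $\mathbb E_xS^2<1/2$. Take $Z=-S^2$ and $w=1$. Then $\mathbb E_xZ-\mathbb E_{x'}Z\ge1/2$.

If (i) fails, Lemma 4.1(3) gives $\kappa_{ai}^2,\kappa_{bi}^2\ge c/V(m)$ for $i=1,2$.

(ii) We have $\kappa'_{a1}\kappa'_{a2}>e^{\delta/2}\kappa_{a1}\kappa_{a2}$, or the same inequality for $b$; say it holds for $a$. Then $a$ is not a single taxon, and its child clades are independent given the root state. Take $Z=-S_{a1}S_{a2}$ and $w=\kappa'_{a1}\kappa'_{a2}$. Then $\mathbb E_xZ-\mathbb E_{x'}Z\ge(1-e^{-\delta/2})w$.

(iii) Otherwise $\prod_i\kappa'_{ai}\kappa'_{bi}\le e^{\delta}\prod_i\kappa_{ai}\kappa_{bi}$, so some $i$ has $\kappa'_{ai}\kappa'_{bi}\le e^{\delta/2}\kappa_{ai}\kappa_{bi}$. Take $Z=S_{ai}S_{bi}$ and $w=\kappa_{ai}\kappa_{bi}$. Then
$$\mathbb E_xZ=we^{-d_x(a,b)},\qquad\mathbb E_{x'}Z\le we^{-d_x(a,b)-\delta/2}.$$

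In every case, $c/V(m)\le w\le1$, and the gap between the means is at least $\gamma=ce^{-\rho}w$. Let $A$ be the set of roots of the one or two clades that $Z$ uses. Under either tree, $\mathbb E[Z\mid Y_A]$ is a balanced function bounded by $Cw$. Indeed, it is bounded by $1/\pi_{\min}$ in (i), and it is $\varphi^2$ or $\varphi\otimes\varphi$ times a coefficient of size at most $e^{\delta/2}w$ in (ii) and (iii). Lemma 4.1(2) also gives $\mathbb E[e^{c|Z|}\mid Y_A]\le C$.

Put $D=8\rho+C_0$. Greedily retain at least $e^{-CD}M$ witnesses so that roots from different witnesses are more than $D$ apart in both trees. In each tree, a clade interacts with the rest only through its root. Lemma 4.2 therefore shows that conditioning on the earlier tests changes the mean of $Z$ by at most $Cwe^{-D/8}$. This is at most $\gamma/4$ if the constant $C_0$ is large. Lemma 4.3 completes the proof. ∎

**Theorem 4.1 (Separation of trees).** *For every reversible model and all $x,x'\in\mathcal T$,*
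$$B(x,x')\ge c\,n\left(\frac{\Delta(x,x')}{n}\right)^{\theta}.$$

*Proof.* Assume $\Delta\ge1$, and take $M\ge c\Delta$ disjoint witnesses from Lemma 3.3. At least half of them contain at most $2n/M$ taxa. By Lemma 4.4 and (4.1), $B(x,x')\ge cM(M/n)^{\theta-1}$. ∎

Finally, we need two ways to round branch lengths. These are used only in the proofs. The *fine grid* consists of the points that divide $[f,g]$ into $\lceil\sqrt k\rceil$ equal intervals, endpoints included. The *wide grid* consists of the multiples of $1/k$ in $[0,t_k+1]$, where $t_k=\log(2k/\pi_{\min})$. Each grid has at most $Ck^2$ points.

**Lemma 4.5 (Rounding).** *The following hold for any data.*

1. *Each $x\in\mathcal T$ can be rounded to a tree $\tilde x$ on the fine grid, moving each length by at most $C/\sqrt k$, so that $\ell_k(\tilde x)\ge\ell_k(x)-Cn$.*
2. *Each binary tree or forest on the $n$ taxa with lengths in $[0,\infty]$ can be rounded to the wide grid so that the same inequality holds.*

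*Proof.* As a function of one branch length $t$, a pattern probability is a nonnegative combination of the entries of $P(t)$. On $[f,g]$, these entries are bounded below and have bounded first and second derivatives. Hence $|\partial_t^2\ell_k|\le Ck$. Moving $t$ to the better endpoint of its grid interval lowers $\ell_k$ by at most $C$. Doing this edge by edge proves part 1.

For part 2, round $\min\{t,t_k\}$ up to a grid point $\tilde t$. Then $P(t)\le e^{C/k}P(\tilde t)$ entrywise. For $t\ge t_k$, this follows from (2.1). For $t<t_k$, it follows from $P_{yz}(\tilde t)\ge P_{yz}(t)P_{zz}(\tilde t-t)$. ∎

## 5. Minimax theory of the regularized estimator

### 5.1. Convergence rate

**Theorem 5.1 (Upper bound).** *Consider any reversible model, any guide tree, any of the three penalties, and any $x^*\in\mathcal T$. For all $k\ge1$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$\frac{\Delta(\hat x,x^*)}{n}\le C\left(\frac{\lambda R(\tau^*)+n\log(2k)+t}{nk}\right)^{1/\theta}.$$
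*The same bound with $t=0$ holds in expectation.*

*Proof.* We follow the complexity regularization argument of Barron and Cover (1991). For every topology $\tau$, counting the points of the fine grid gives
$$\sum_{q\text{ on the grid}}e^{-kB(x^*,(\tau,q))/2}\le e^{Cn\log(2k)}. \tag{5.1}$$
Define, with the sum over all trees $x=(\tau,q)$ on the grid,
$$W=\sum_x\exp\tfrac12\big\{\ell_k(x)-\ell_k(x^*)-\lambda R(\tau)+kB(x^*,x)\big\}.$$
We have $\mathbb Ee^{(\ell_k(x)-\ell_k(x^*))/2}=e^{-kB(x^*,x)}$. Lemma 3.1 and $\lambda\ge12$ give $\sum_\tau e^{-\lambda R(\tau)/2}\le Ce^{5n}$. With (5.1), this yields $\mathbb EW\le e^{Cn\log(2k)}$.

Round $\hat x$ to $\tilde x$ by Lemma 4.5(1). By (2.2),
$$\ell_k(\tilde x)-\ell_k(x^*)-\lambda R(\hat\tau)\ge-\lambda R(\tau^*)-Cn.$$
Keeping only the term $\tilde x$ in $W$ gives $kB(x^*,\tilde x)\le\lambda R(\tau^*)+Cn+2\log W$. By Markov's inequality, with probability at least $1-e^{-t}$,
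$$kB(x^*,\tilde x)\le\lambda R(\tau^*)+Cn\log(2k)+2t. \tag{5.2}$$
The trees $\tilde x$ and $\hat x$ have the same topology, so Theorem 4.1 gives the first claim. Integrating the tail gives the second. ∎

The guide need not be known. Suppose that $G$ genes, each with $k$ sites, evolve independently on trees $x_1^*,\dots,x_G^*\in\mathcal T$. Maximize the sum of the objectives (2.2) over the $G$ gene trees and a shared guide.

**Corollary 5.1 (Unknown guide).** *Let $\bar s$ be the minimum over guide trees of $G^{-1}\sum_iR(\tau_i^*)$. Then*
$$\frac1G\sum_{i=1}^G\frac{\mathbb E\,\Delta(\hat x_i,x_i^*)}{n}\le C\left(\frac{\lambda\bar s/n+\log(2k)+(\log n)/G}{k}\right)^{1/\theta}.$$

*Proof.* Replace $W$ by $\sum_{\tau^\circ}\prod_iW_i(\tau^\circ)$, where $W_i(\tau^\circ)$ is the sum above for gene $i$ and guide $\tau^\circ$. There are at most $(2n)^n$ guides, so the mean is at most $(2n)^ne^{CGn\log(2k)}$. The same argument gives
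$$k\sum_i\mathbb EB(x_i^*,\tilde x_i)\le\lambda G\bar s+CGn\log(2k)+2n\log(2n).$$
Now apply Theorem 4.1 and Jensen's inequality. ∎

### 5.2. Lower bound

**Theorem 5.2 (Lower bound).** *Suppose that $g<g_*$, or that the model is two-state symmetric. There is $c>0$ such that, for $s\ge4n$ and $1\le k\le c\log n$, every guide tree and every estimator $\hat x$ satisfy*
$$\sup_{x^*\in\mathcal T:\ R_{\rm NNI}(\tau^*)\le s}\frac{\mathbb E\,\Delta(\hat x,x^*)}{n}\ge c\min\Big\{1,\frac{s}{nk}\Big\}^{1/\theta}.$$
*The same holds for $R_{\rm DC}$ and $R_{\rm DL}$ when the guide is a complete binary tree.*

Taking $s=4nk$ shows that, without a guide, every estimator has worst-case error of order $n$ in this range of $k$.

*Proof.* Put $\varepsilon=\min\{1,s/(nk)\}^{1/\theta}$. Choose a large constant $K_0$ and then a larger constant $K_1$. Let $m$ and $J$ be the smallest powers of two with
$$m\ge K_1/\varepsilon,\qquad\log J\ge K_0(1+km^{1-\theta}).$$
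Then $m\le2K_1k$ and $\log J\le4K_0k$. If $c$ is small, it follows that $3m^{\theta+1}J\le n$.

*Step 1: a prior.* List the taxa in the cyclic order of a planar drawing of $\tau^\circ$. Form $b=\lfloor n/(mJ)\rfloor$ consecutive *blocks*, each consisting of $J$ consecutive *units* of $m$ taxa. Fewer than $mJ$ taxa are left over. Take a base tree with the same cyclic order in which every block is a complete binary clade. It is within $2n$ NNI moves of $\tau^\circ$. This is because both trees are dual to triangulations of an $n$-gon, and every triangulation is within $n-3$ flips of a fixed fan.

Independently for each block $i$, replace the tree that joins its units by a uniformly random rooted binary topology $\sigma_i$. Give every edge length $g$, and call the result $x^*$. The NNI diameter on $J+1$ leaves is $O(J\log J)$ (Li, Tromp and Zhang, 1996). Since $m\ge K_1$ and $m^\theta\ge K_1nk/s$,
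$$R_{\rm NNI}(\tau^*)\le2n+C\frac nm\log J\le2n+\frac{CK_0}{K_1}(n+s)\le s.$$
If the guide is a complete binary tree, use it as the base tree. Each block then contributes at most $J\log_2J$ extra lineages and at most $J$ duplications. By the identity used in Lemma 3.1, the same bound holds for $R_{\rm DC}$ and $R_{\rm DL}$.

*Step 2: the information in one site.* Let $P_0$ be the product of the marginal laws of the units and of the set of leftover taxa. It does not depend on $\sigma=(\sigma_i)$. For fixed $\sigma$, the chain rule gives
$$\mathrm{KL}(P_{x^*},P_0)\le\sum_{\text{units }a}I(Y_a;Y_{a^c}),$$
where $Y_a$ and $Y_{a^c}$ are the states of the taxa inside and outside $a$. We claim that the sum is at most $Cnm^{-\theta}$. Each term is at most $\log r$, the largest possible entropy of the root state of $a$. This proves the claim when $g<g_*$.

Now consider the two-state model with states $\pm1$ and $g>g_*$. For a vertex $o$ and a set $X$ of taxa, put $\mu(o,X)=\mathbb E[\mathbb E(Y_o\mid Y_X)^2]$. We use the standard bound (see Evans et al., 2000; Borgs et al., 2006)
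$$\mu(o,X)\le\sum_{u\in X}e^{-2d_{x^*}(o,u)}. \tag{5.3}$$
It follows by induction. An edge of length $t$ multiplies $\mu$ by $e^{-2t}$. If two subtrees give posterior means of absolute values $u$ and $v$, the combined posterior mean has mean square $(u^2+v^2-2u^2v^2)/(1-u^2v^2)\le u^2+v^2$.

Let $o$ be the root of the unit $a$. The density of $(Y_a,Y_{a^c})$ with respect to the product of its marginals is $1+\mathbb E(Y_o\mid Y_a)\,\mathbb E(Y_o\mid Y_{a^c})$. Bounding mutual information by the $\chi^2$-divergence gives
$$I(Y_a;Y_{a^c})\le\mu(o,a)\,\mu(o,a^c).$$
For a unit and its own root, the right side of (5.3) equals $m^{(1-\theta)/2}$. Since $2e^{-2g}<1$, the sum of $e^{-2d_{x^*}(v,v')}$ over all vertices $v'$ is at most $C$, for every $v$. Summing over $a$, and treating the other units and the leftover taxa separately, we obtain
$$\sum_aI(Y_a;Y_{a^c})\le C\frac nm\,m^{1-\theta}+CmJ\le Cnm^{-\theta}.$$

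Let $I_i$ be the mutual information between $\sigma_i$ and the $k$ sites. The $\sigma_i$ are independent, so in both cases
$$\frac1b\sum_iI_i\le\frac{Cknm^{-\theta}}{b}\le\frac{C}{K_0}J\log J. \tag{5.4}$$

*Step 3: Fano's inequality.* Let $X_i$ contain one fixed taxon from each unit of block $i$. Let $\Delta_i$ be the TBR distance between $\hat\tau|_{X_i}$ and $\tau^*|_{X_i}$. The latter tree is uniform on $(2J-5)!!$ topologies. At most $(2J)^{3J/10}$ topologies lie within $J/10$ TBR moves of a given one, and this is a fraction at most $J^{-J/2}$ for large $J$. Fano's inequality gives
$$\mathbb P(\Delta_i\le J/10)\le\frac{I_i+\log2}{(J\log J)/2}.$$
By (5.4), these probabilities average at most $1/2$ when $K_0$ is large. Thus $\mathbb E\sum_i\Delta_i\ge bJ/20$.

Take an optimal agreement forest of $\hat x$ and $x^*$. At least $\Delta_i+1$ of its parts meet $X_i$. At most one of them leaves block $i$, because the block is a clade of $x^*$. Hence $\Delta(\hat x,x^*)+1\ge\sum_i\Delta_i$, and
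$$\mathbb E\,\Delta(\hat x,x^*)\ge bJ/20-1\ge cn/m\ge c'n\varepsilon.\qquad∎$$

### 5.3. The geodesic penalty

Given a guide $x^\circ$ with branch lengths, the estimator of Dinh et al. (2018) is
$$\hat x_\alpha\in\operatorname*{argmax}_{x\in\mathcal X}\ \big\{\ell_k(x)-\alpha k\,d_{\rm BHV}(x,x^\circ)^2\big\}.$$
We allow any search space $\mathcal X\supseteq\mathcal T$. A tree with edges of length zero may be resolved arbitrarily. We use two facts about $d_{\rm BHV}$. It is at most the sum of the Euclidean norms of the two vectors of branch lengths. It is also at least the Euclidean distance between these vectors when they are indexed by splits (Amenta et al., 2007).

**Theorem 5.3 (Failure of the geodesic penalty).** *Fix $Q$ and $g$, and let $f$ be sufficiently small. There are constants $k_0$ and $c>0$ with the following property. Whenever $k_0\le k\le c\log n$, there are $x^\circ,x^*\in\mathcal T$ for which all three penalties are at most $4n$ and, with probability at least $1-e^{-n}$,*
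$$\Delta(\hat x_\alpha,x^*)\ge cn\qquad\text{for all }\alpha\ge0\text{ simultaneously}.$$

The theorem covers unpenalized maximum likelihood and every data-driven choice of $\alpha$. On the same data, the estimator (2.2) with $\lambda=12$ has expected error at most $Cn(\log(2k)/k)^{1/\theta}$.

*Proof.* Let $x^\circ$ be the caterpillar with the taxa in the order $1,\dots,n$ and all lengths $g$. For a large constant $p$, form $\lfloor(n-4)/p\rfloor\ge n/(2p)$ consecutive blocks of $p$ taxa among $3,\dots,n-2$. Obtain $x^*$ by changing the order of each block from $z_1,\dots,z_p$ to $z_2,\dots,z_p,z_1$. This takes at most $n$ NNI moves. If both trees are rooted on the pendant edge of taxon $n$, then every $j_v\le2$. Hence $R_{\rm DC}\le n$ and $R_{\rm DL}\le4n$.

Call $x$ *accurate* if $\Delta(x,x^*)\le n/(4p)$. Put $\eta=C/p+C\log(2k)/k$, with $C$ large and independent of $p$. We establish four facts.

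(a) *We have $\ell_k(x^*)\le\ell_k(x^\circ)+\eta nk$.* To cut an edge is to replace its transition probabilities $P_{yz}$ by $\pi_z$. For an edge of length $g$, this changes each pattern probability by a bounded factor. The two trees become the same forest after $O(n/p)$ cuts.

(b) *With probability at least $1-e^{-n}$, every accurate $x$ has $\ell_k(x)\le\ell_k(x^*)+\eta nk$.* Cut at most $n/p$ edges of $x$ to separate the parts of an optimal agreement forest. Since $P_{yz}(t)\le\pi_z/\pi_{\min}$, this lowers $\ell_k$ by at most $Ckn/p$. Each part has the topology induced by $\tau^*$, and the partition is determined by a set of edges of $\tau^*$. After rounding by Lemma 4.5(2), only $e^{Cn\log(2k)}$ forest distributions can occur. Each has a likelihood ratio against $x^*$ of mean one. Markov's inequality and a union bound prove the claim.

(c) *Every accurate $x$ has $d_{\rm BHV}(x,x^\circ)^2\ge g^2n/8$.* Deleting an edge of $x^*$ divides at most one block. So at least $n/(4p)$ blocks lie within single parts of the agreement forest. For each of these, $x$ displays the quartet $z_2z_{p-1}\,|\,z_pz_1$. It therefore lacks the $p-3$ splits of $x^\circ$ that separate $\{z_1,z_2\}$ from $\{z_{p-1},z_p\}$. For $p\ge6$, at least $n/8$ splits of length $g$ are missing.

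(d) *Put $h=-\log\max_{y,z}P_{yz}(g)>0$. Some $x^\dagger\in\mathcal T$ has $\ell_k(x^\dagger)\ge\ell_k(x^*)+hnk/2$.* Conditioning on the internal states gives $\ell_k(x^*)\le-hnk$. Let $x^\dagger$ be the caterpillar with all lengths $f$ and the taxa sorted by their observed sequences. Assign to each internal vertex the sequence of an adjacent taxon, using the second and the second-to-last taxa at the ends. At most $r^k$ edges then join different sequences. Thus
$$\ell_k(x^\dagger)\ge-2fnk\max_y|Q_{yy}|-Ckr^k.$$
This is at least $-hnk/2$ if $f\le h/(8\max_y|Q_{yy}|)$ and $c$ is small.

Suppose that the event in (b) occurs and that $\hat x_\alpha$ is accurate for some $\alpha$. Comparing its objective with that of $x^\circ$, and using (a)–(c), gives $\alpha\le16\eta/g^2$. Next compare it with $x^\dagger$. Since $d_{\rm BHV}(x^\dagger,x^\circ)^2\le8g^2n$,
$$\ell_k(x^\dagger)\le\ell_k(\hat x_\alpha)+8\alpha g^2nk\le\ell_k(x^*)+129\eta nk.$$
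This contradicts (d) when $p$ and $k_0$ are large. ∎

## 6. Special case: symmetric models

For symmetric models, including Jukes–Cantor, we can remove the logarithm in Theorem 5.1 and also control evolutionary distances. Identify the states with $\mathbb Z_r$. The increments along different edges are independent. Hence the indicators $\mathbf 1\{Y_a=Y_b\}$ are independent for pairs of taxa whose paths are disjoint. Also,
$$\mathbb P_x(Y_a=Y_b)=\frac{1+(r-1)e^{-d_x(a,b)}}{r}. \tag{6.1}$$

**Lemma 6.1.** *Under a symmetric model, for $x,x'\in\mathcal T$ and $\rho\ge1$,*
$$\sum\min\big\{1,(d_x(a,b)-d_{x'}(a,b))^2\big\}\le e^{C\rho}B(x,x'),$$
*where the sum is over the pairs of taxa that are within distance $\rho$ in at least one of the trees.*

*Proof.* Each taxon belongs to at most $e^{C\rho}$ of these pairs. Greedy selection and Lemma 4.4 with $m=1$ show that at most $e^{C\rho}B(x,x')$ of the pairs are $\rho$-witnesses.

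The other pairs have distance at most $\rho+1$ in both trees. They can be divided into $e^{C\rho}$ classes so that, within a class, the paths are disjoint in both trees. The indicators of one class are independent under both trees. By data processing and (6.1),
$$B(x,x')\ge ce^{-2\rho}\sum_{\text{class}}(d_x(a,b)-d_{x'}(a,b))^2.$$
Sum this over the classes. ∎

**Theorem 6.1.** *Under a symmetric model, Theorem 5.1 and Corollary 5.1 hold with $\log(2k)$ replaced by $1$. Moreover, with probability at least $1-e^{-t}$, for all $\rho\ge1$,*
$$\sum_{a,b:\ d_{x^*}(a,b)\le\rho}\min\big\{1,(d_{\hat x}(a,b)-d_{x^*}(a,b))^2\big\}\le e^{C\rho}\,\frac{\lambda R(\tau^*)+n+t}{k}.$$

*Proof.* We improve the right side of (5.1) to $e^{Cn}$. Fix $\tau$ and an edge $e=uv$. Let $a,a'$ be nearest leaves, in graph distance, in the two directions from $u$ away from $e$. If $u$ is a leaf, take $a=a'=u$. Define $b,b'$ in the same way from $v$. These are the representative quartets of Erdős et al. (1999). For $x=(\tau,q)$,
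$$2q_e=d_x(a,b)+d_x(a',b')-d_x(a,a')-d_x(b,b').$$
Define $q_e^0$ by the same formula with $d_{x^*}$ in place of $d_x$. It does not depend on $q$.

Let $L_e$ be the largest depth of the edges leading away from $e$. By Lemma 3.2, $\sum_eL_e\le Cn$. The edges with $L_e=L$ use only pairs within distance $(2L+3)g$ in $x$, and they use each pair at most $C2^L$ times. Lemma 6.1 gives
$$\sum_{e:\,L_e=L}\min\{1,(q_e-q_e^0)^2\}\le e^{C(L+1)}B(x^*,x).$$
Dividing by $2^{L+1}e^{C(L+1)}$ and summing over $L$, we obtain
$$B(x^*,x)\ge\sum_e\omega_e\min\{1,(q_e-q_e^0)^2\},\qquad\omega_e=e^{-C'(L_e+1)}.$$
The fine grid has spacing of order $k^{-1/2}$ and $O(\sqrt k)$ points. For $0<\omega\le1$ and any real $z_0$, it follows that
$$\sum_{z\text{ on the grid}}e^{-k\omega\min\{1,(z-z_0)^2\}/2}\le C\omega^{-1/2}+C\sqrt k\,e^{-k\omega/2}\le C\omega^{-1/2}.$$
The left side of (5.1) is thus at most $\prod_eC\omega_e^{-1/2}\le e^{Cn}$. This removes the logarithm from (5.2) and from its consequences.

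For the last claim, apply Lemma 6.1 to $x^*$ and $\tilde x$. It remains to replace $\tilde x$ by $\hat x$. There are at most $e^{C\rho}n$ pairs in the sum. A pair with $|d_{\tilde x}-d_{x^*}|\ge1$ already contributes the maximal amount. For every other pair, rounding changes the distance by at most $C(\rho+1)/\sqrt k$. ∎

Theorems 5.2 and 6.1, with $\lambda=12$ and the trivial bound $\Delta\le n$, give the result announced in the introduction.

**Corollary 6.1 (Minimax rate).** *Consider a symmetric model with $g<g_*$, or the two-state symmetric model with $g\ne g_*$. For every guide tree, all $s\ge4n$ and all $1\le k\le c\log n$, the minimax risk over $\{x^*\in\mathcal T:R_{\rm NNI}(\tau^*)\le s\}$ satisfies (1.1). The estimator (2.2) attains it for all $s$ simultaneously. The same holds for $R_{\rm DC}$ and $R_{\rm DL}$ with a complete binary guide.*

For a general reversible model with $g<g_*$, Theorems 5.1 and 5.2 give the same conclusion if also $s\ge n\log(2k)$.

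## 7. Application to the multispecies coalescent

Coalescent gene trees have arbitrarily short and arbitrarily long branches, so they need not lie in $\mathcal T$. We show that the sequence length requirement is still independent of $n$.

Let the guide be a rooted species tree with branch lengths in $[f,g]$, extended by an infinite branch above the root. One lineage starts from each species. Within each branch, every pair of lineages coalesces at a fixed rate $\beta>0$. The branch lengths of the gene tree $x^*$ are the elapsed times, and sites evolve on $x^*$ under a symmetric model. In this section, constants may also depend on $\beta$.

**Theorem 7.1 (Uniform consistency).** *Let $\hat x$ maximize $\ell_k-12R_{\rm DC}$ over all binary trees with branch lengths in $[0,\infty]$. Then*
$$\lim_{k\to\infty}\ \sup\ \frac{\mathbb E\,\Delta(\hat x,x^*)}{n}=0,$$
*where the supremum is over all $n$ and all such species trees.*

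Distances between taxa in the gene tree are at least those in the species tree. Therefore $x=x^*$ always has the following property:
$$\text{for all }t\ge0,\text{ at most }e^{C(t+1)}\text{ taxa lie within distance }t\text{ of any taxon.} \tag{7.1}$$
The next lemma takes the place of Theorem 4.1.

**Lemma 7.1.** *For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for each $K\ge1$, there is $c_1>0$ with the following property. Suppose that $x$ satisfies (7.1) and has at most $\eta n$ branch lengths outside $[1/K,K]$. Then every binary tree $x'$ with finite nonnegative lengths and $\Delta(x,x')\ge\varepsilon n$ satisfies $B(x,x')\ge c_1n$.*

*Proof.* Put $m=\lceil8/\varepsilon\rceil$, $\eta=\varepsilon/(16m)$ and $\rho=4mK+2$. Root $x$ at a leaf, and repeatedly cut off a lowest subtree with at least $m$ vertices. This divides $x$ into at most $1+\varepsilon n/4$ connected pieces, each with at most $2m$ vertices.

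Call a pair of taxa *discordant* if its distances in the two trees differ by at least $1/(4K)$ and the smaller one is at most $\rho$. Take a maximal family of disjoint discordant pairs, and let $M$ be its size. Call a piece *clean* if it contains no taxon of this family and all edges incident to it have lengths in $[1/K,K]$. By maximality, no discordant pair has both of its taxa in clean pieces.

We claim that the taxon sets of the clean pieces, with all other taxa as singletons, form an agreement forest. Within a clean piece, the distances in the two trees agree to within $1/(4K)$, and every quartet has internal length at least $1/K$ in $x$. By the four-point condition, the induced topologies agree.

Suppose next that the paths $aa'$ and $bb'$ meet in $x'$, where $a,a'$ belong to one clean piece and $b,b'$ to another. Then
$$d_{x'}(a,b)+d_{x'}(a',b')\le d_{x'}(a,a')+d_{x'}(b,b')\le\rho.$$
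All four distances therefore agree with those in $x$ to within $1/(4K)$. But in $x$, the first sum exceeds the second by at least $2/K$. This contradiction proves the claim. Counting parts gives
$$\varepsilon n\le\Delta(x,x')\le\varepsilon n/4+2m(2\eta n+2M),\qquad\text{so}\qquad M\ge\varepsilon n/(8m).$$

We use the statistics $\pm\mathbf 1\{Y_a=Y_b\}$, which are balanced. By (6.1), each discordant pair gives a gap in means of at least some $\gamma=\gamma(\varepsilon,K)>0$. Choose $D$ so that the error in Lemma 4.2 is at most $\gamma/4$. By (7.1), there is a constant $N$ that exceeds the number of taxa within distance $4D+1$ of any taxon in $x$. Call a taxon *crowded* if at least $N$ taxa lie within distance $D$ of it in $x'$.

Suppose first that at least $M/2$ of the pairs have no crowded member. Then a constant fraction of them can be chosen more than $D$ apart from each other in both trees. Lemmas 4.2 and 4.3 give the result.

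Otherwise there are at least $M/2$ crowded taxa. Choose a maximal set of them that are pairwise more than $2D$ apart in $x'$, and call these *centers*. Assign each vertex of $x'$ to its nearest center, breaking ties by a fixed order of the centers. The resulting cells are connected. Mark the taxa that are within $2D$ of their center. Every crowded taxon is marked, and every cell has at least $N$ marked taxa.

Root each cell at its center, and repeatedly cut off a lowest subtree with at least $N$ marked taxa. Each such subtree has at most $2N$ marked taxa, and fewer than $N$ remain in the cell at the end. We obtain at least $M/(6N)$ disjoint subtrees of $x'$. By the choice of $N$, each contains two taxa with
$$d_{x'}(a,b)\le4D\qquad\text{and}\qquad d_x(a,b)>4D+1.$$
The indicators of these pairs have a constant gap in means, and they are independent under $x'$. By (7.1), a constant fraction of the pairs are far enough apart in $x$ for Lemma 4.2 to apply with error at most a quarter of this gap. Lemma 4.3 again gives the result. ∎

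*Proof of Theorem 7.1.* The number of lineages in Kingman's coalescent after time $f$ has a second moment that is bounded uniformly in the initial number (see Tavaré, 1984). The number $J_v$ of lineages entering any species branch $v$ therefore has a bounded second moment. Since $j_v\le J_v$, we have $\mathbb ER_{\rm DC}(\tau^*)\le Cn$. The expected total length of $x^*$ is also at most $Cn$, so on average at most $Cn/K$ edges are longer than $K$.

Let $K>1/f$. An edge shorter than $1/K$ begins at a coalescence that is followed, within time $1/K$, by another coalescence in the same branch or by the end of that branch. Given $J_v$, such an event occurs in branch $v$ with probability at most $CJ_v^3/K$. The expected number of short edges is thus at most
$$\sum_v\mathbb E\big[J_v\min\{1,CJ_v^3/K\}\big].$$
By the second moment bound, each term tends to zero uniformly as $K\to\infty$.

Fix $\varepsilon$ and take $\eta$ from Lemma 7.1. By the above, we can choose $K$ so that $x^*$ satisfies the hypothesis of that lemma with probability at least $1-\varepsilon$. Condition on $x^*$, and repeat the proof of (5.2) with the wide grid and Lemma 4.5(2). Averaging over $x^*$ gives $\mathbb EB(x^*,\tilde x)\le Cn\log(2k)/k$. By Lemma 7.1 and Markov's inequality,
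$$\frac{\mathbb E\,\Delta(\hat x,x^*)}{n}\le2\varepsilon+\frac{C\log(2k)}{c_1k}.$$
The constants do not depend on $n$ or on the species tree, and $\varepsilon$ is arbitrary. ∎

## 8. Discussion

A guide tree replaces the factor $\log n$ in the sequence length requirement by the discordance per taxon. Whether a penalty realizes this gain depends on the size of its sublevel sets. The NNI and reconciliation penalties have only $e^{O(n)}$ topologies at level $O(n)$. By contrast, every tree in $\mathcal T$ is within squared BHV distance $O(n)$ of the guide. Theorem 5.3 shows that no weight on this penalty can avoid both overfitting and bias. This is compatible with the results of Dinh et al. (2018), which concern much longer sequences.

The closest precedent for Theorem 4.1 is Lemma 1 of Roch and Sly (2017). They bound the error of testing between two trees exponentially in a rearrangement distance, for symmetric models with $g<g_*$ and branch lengths on a lattice. Under those assumptions, the case $\theta=1$ of our inequality is essentially theirs. The strategy of combining many well-separated tests on reconstructed ancestral states also comes from their work. Theorem 4.1 allows continuous lengths and all reversible models, and it gives the exponent beyond the threshold. For the two-state symmetric model that exponent cannot be lowered, since Theorem 5.1 would then contradict Theorem 5.2.

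Several other ingredients have earlier sources. The contraction of common cherries and chains in Lemma 3.3 is due to Allen and Steel (2001), and Jones, Kelk and Stougie (2021) used it to find many conflicting quartets. Here it ensures that every test uses clades of both trees. Measuring the distance between internal vertices through their child clades is standard (Daskalakis, Mossel and Roch, 2011). Our lower bound builds on the idea of Mossel (2003, 2004) of hiding the top of a tree behind deep clades. Partial reconstruction without a guide was studied by Mossel (2007), with sequence lengths that grow with $n$. Clancy, Lyu and Roch (2025) analyze the likelihood estimation of branch lengths when the topology is known.

Several questions remain open. Our results concern the global maximizer of the penalized likelihood; we give no efficient algorithm, and the constants are not intended for numerical use. We have not determined the minimax rate when $s=o(n)$. Above the threshold, the matching lower bound is proved only for the two-state symmetric model, and other models may have a smaller exponent. Finally, Theorem 7.1 gives no rate of convergence under the coalescent.
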